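# Tight Bounds on Unallocated Items in (Approximately) EFX Allocations of Chores with Binary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many indivisible chores must be left unallocated to achieve envy-freeness up to any item (EFX) among $n$ agents whose cost functions have binary marginals. Tao, Wu, Yu and Zhou showed that $n-1$ unallocated items suffice even for envy-freeness. We show that relaxing envy-freeness to EFX saves exactly two items in the worst case when $n\ge3$. More generally, for every $n$ and every $\alpha\ge1$, the worst-case number of unallocated items needed for $\alpha$-EFX is exactly $\max\{0,\,n-2-\lfloor\alpha\rfloor\}$. The lower bound comes from a polychromatic coloring of bundles, and the matching upper bound is attained in polynomial time with value queries. Consequently, for binary marginals, complete EFX allocations are guaranteed if and only if $n\le3$, and the best approximation factor that can be guaranteed for complete allocations is $\max\{1,n-2\}$.

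## 1 Introduction

In the fair division of *chores*, a set of indivisible tasks is shared among agents who incur costs for performing them. An allocation is *envy-free* (EF) if no agent finds another bundle cheaper than her own. A single chore and two agents already rule this out, so attention has turned to relaxations. One of the strongest is *envy-freeness up to any item* (EFX) (Caragiannis et al. 2019). For chores, it asks that an agent's envy disappear whenever any one item is dropped from her bundle.

Tao et al. (2025) studied EFX for cost functions with *binary marginals*, where one more chore raises the cost of a bundle by $0$ or $1$. They obtained complete EFX allocations for the cancelable functions in this class and complete $2$-EFX allocations for the submodular ones. For the whole class, they computed an EF allocation with at most $n-1$ unallocated items, and left open whether complete EFX allocations exist. Lin et al. (2026) answered this negatively with 18-agent instances having binary XOS or binary supermodular costs. Christoforidis (2026) then excluded every approximation factor below $2$ with a 255-agent binary XOS instance.

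These results show that an item must sometimes stay unallocated, but they do not determine how far the bound $n-1$ can be lowered. For EF it is trivially tight: take $n-1$ chores of unit additive cost. That example says nothing about EFX, which allows all of these chores to be allocated. One might hope that EFX, or a constant approximation of it, needs only a few unallocated items. We show that it needs almost all $n-1$, and we find the exact number.

### 1.1 Our results

Our first result is a lower bound that holds on a single instance for all approximation factors at once.

**Result 1** (Theorem 3.1). For every $n\ge4$, there is an instance with binary marginals in which, for every $\alpha\ge1$, every $\alpha$-EFX allocation leaves at least $n-2-\lfloor\alpha\rfloor$ items unallocated. For $\alpha=1$, the cost functions can also be made subadditive.

In particular, four agents and 151 chores suffice to rule out complete EFX allocations. The same construction limits efficient algorithms even when a perfectly fair allocation exists.

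**Result 2** (Theorem 3.3). Fix $n\ge4$ and $1\le\alpha<n-2$. For binary marginals, a deterministic algorithm needs exponentially many value queries to find an $\alpha$-EFX allocation with fewer than $n-2-\lfloor\alpha\rfloor$ unallocated items, even if a complete EF allocation is promised to exist.

We then show that Result 1 is tight for every $n$ and $\alpha$. This takes most of the work.

**Result 3** (Theorems 4.1 and 5.1). For cost functions with binary marginals and every $\alpha\ge1$, an $\alpha$-EFX allocation with at most $\max\{0,\,n-2-\lfloor\alpha\rfloor\}$ unallocated items can be computed in polynomial time with value queries.

In particular, three agents with binary marginals always have a complete EFX allocation. Table 1 summarizes the bounds.

| Fairness | Worst-case number of unallocated items | Reference |
|---|---|---|
| EF | $n-1$ | Tao et al. (2025) |
| EFX | $n-3$ | Theorems 3.1, 4.1 |
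| EFX, subadditive costs | $n-3$ | Theorems 3.1, 4.1 |
| $\alpha$-EFX | $\max\{0,\,n-2-\lfloor\alpha\rfloor\}$ | Theorems 3.1, 5.1 |

*Table 1: Tight bounds for $n\ge3$ agents with binary marginals.*

Our lower-bound instances are not submodular. We do not settle whether complete EFX allocations exist for four or more agents with binary submodular costs.

### 1.2 Other Related Work

For goods with binary marginals, complete EFX allocations exist for any number of agents (Bu, Song, and Yu 2023). For general monotone valuations, Chaudhury et al. (2021) achieve EFX with at most $n-1$ unallocated goods, while complete EFX allocations can fail to exist already for three agents (Akrami et al. 2026).

For chores without the binary restriction, Christoforidis and Santorinaios (2024) showed that no finite approximation of EFX is guaranteed for three agents with superadditive costs. For additive costs, complete $2$-EFX allocations exist (Garg and Murhekar 2026), but exact ones need not exist when $n\ge4$ (He and Tao 2026).

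We build on several earlier ideas. Christoforidis (2026), refining Lin et al. (2026), uses $3n-1$ chores to force a bundle of at most two items, and makes such bundles cheap for too many agents. We keep this counting argument, but replace the labels on items by a coloring of large bundles. The coloring is found by the method of Erdős and Lovász (1975). Our upper bound starts from the equality graph and the tail-component update of Tao et al. (2025), together with top-trading cycles (Bhaskar, Sricharan, and Vaish 2021). Our trimming step resembles the minimal envied subsets of Chaudhury et al. (2021).

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $M$ of $m$ items. A *bundle* is a subset of $M$. We write $B+e$ for $B\cup\{e\}$ and $B-e$ for $B\setminus\{e\}$. An *allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of pairwise disjoint bundles. Its *pool* $P(\mathbf X)$ is the set of unallocated items, and $\mathbf X$ is *complete* if the pool is empty.

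**Cost Functions.** Agent $i$ has a cost function $c_i$ with $c_i(\emptyset)=0$ and *binary marginals*: $c_i(B+e)-c_i(B)\in\{0,1\}$ for all $B$ and $e$. Such a function is monotone and integer-valued. It is *subadditive* if $c_i(A\cup B)\le c_i(A)+c_i(B)$ for all $A,B$. Algorithms access costs through *value queries*, each of which returns one number $c_i(B)$. We put
$$\hat c_i(B)=\max_{e\in B}c_i(B-e),\qquad \hat c_i(\emptyset)=0,$$
so that $\hat c_i(B)\le c_i(B)\le\hat c_i(B)+1$.

**Fairness.** The *threshold* of agent $i$ is $\tau_i(\mathbf X)=\min_{j\in N}c_i(X_j)$. We write $\tau(\mathbf X)$ for the vector of thresholds and compare vectors coordinatewise. An allocation is EF if $c_i(X_i)=\tau_i(\mathbf X)$ for all $i$. For $\alpha\ge1$, it is *$\alpha$-EFX* if $c_i(X_i-e)\le\alpha\, c_i(X_j)$ for all $i,j\in N$ and $e\in X_i$. Equivalently,
$$\hat c_i(X_i)\le\alpha\,\tau_i(\mathbf X)\quad\text{for all }i\in N.$$
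EFX means $1$-EFX.

## 3 Non-existence of Almost Complete EFX Allocations

In this section, we prove the lower bound.

**Theorem 3.1.** *For every $n\ge4$, there is an instance with binary marginals and $O(n^2\log n)$ items in which, for every $\alpha\ge1$, every $\alpha$-EFX allocation leaves at least $n-2-\lfloor\alpha\rfloor$ items unallocated. On the same items, there are subadditive cost functions with binary marginals for which every EFX allocation leaves at least $n-3$ items unallocated. For $n=4$, 151 items suffice.*

We use $(k+1)n-1$ items, so that some bundle has at most $k$ of them. We want each such bundle to be free for all agents but at most one. We also want each larger bundle to remain costly, for every agent, after the removal of a suitable item. The following coloring provides both properties.

**Lemma 3.2.** *Let $n\ge4$ and $m=(k+1)n-1$. Suppose that $k+1\ge10n\ln n$, or that $n=4$ and $k=37$. Then there is a coloring $\chi$ of the $k$-subsets of $M$ with colors in $N$ such that every $(k+1)$-set contains a $k$-subset of every color.*

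*Proof.* We use the Lovász Local Lemma (Erdős and Lovász 1975; see Alon and Spencer 2016) in the following form. Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $d$ of the others. If $\mathrm e\,q(d+1)\le1$, then with positive probability none of them occurs.

Let $K=k+1$, and color the $k$-sets independently and uniformly. For a $K$-set $T$, consider the event that its $K$ subsets of size $k$ miss some color. This event has probability at most $q=n(1-1/n)^K$. It is mutually independent of the events for the $K$-sets that share no $k$-subset with $T$, so we may take $d=K(m-K)$. Hence
$$\mathrm e\,q(d+1)\le \mathrm e\,n^2K^2\exp(-K/n).$$
The right side decreases for $K\ge2n$. For $K\ge10n\ln n$, it is therefore at most $100\,\mathrm e\,(\ln n)^2/n^6<1$. For $n=4$ and $K=38$, we have $m=151$ and
$$\mathrm e\,q(d+1)=\mathrm e\cdot4\cdot(3/4)^{38}\cdot4295<0.84.\qquad\square$$

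*Proof of Theorem 3.1.* Take the smallest $k$ allowed by Lemma 3.2, and define
$$
c_i(B)=\begin{cases}
|B|-k&\text{if }|B|>k,\\
1&\text{if }|B|=k\text{ and }\chi(B)=i,\\
0&\text{otherwise.}
\end{cases}\tag{1}
$$
Sets of size $k-1$ cost $0$, sets of size $k$ cost $0$ or $1$, and sets of size $k+1$ cost $1$. It follows that all marginals are binary.

Let $\mathbf X$ be $\alpha$-EFX. Some bundle $X_j$ has at most $k$ items. Let $i^*=\chi(X_j)$ if $|X_j|=k$, and let $i^*$ be arbitrary otherwise. Then $\tau_{i^*}(\mathbf X)\le1$, and $\tau_i(\mathbf X)=0$ for all $i\ne i^*$.

A bundle $B$ with more than $k$ items properly contains a $k$-set of each color, so $\hat c_i(B)\ge1$ for every $i$. Thus every agent other than $i^*$ holds at most $k$ items. If $|X_{i^*}|\ge k+2$, then $|X_{i^*}|-1-k=\hat c_{i^*}(X_{i^*})\le\alpha$. So in any case $|X_{i^*}|\le k+1+\lfloor\alpha\rfloor$, and
$$|P(\mathbf X)|\ge (k+1)n-1-\bigl(nk+1+\lfloor\alpha\rfloor\bigr)=n-2-\lfloor\alpha\rfloor .$$

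For the subadditive instance, let
$$c_i'(B)=\min\{|B|,2\}+\min\{c_i(B),2\}.$$
Since $k\ge3$, the two terms never increase together, so the marginals are binary. The inequality $c'_i(A\cup B)\le c'_i(A)+c'_i(B)$ follows from binary marginals if $A$ or $B$ has at most one item. Otherwise its right side is at least $4$, the largest value of $c'_i$.

Consider an EFX allocation for these costs, and choose $X_j$ and $i^*$ as before. The threshold of $i^*$ is at most $3$, and all other thresholds are at most $2$. We have $\hat c'_i(B)\ge3$ when $|B|\ge k+1$, and $\hat c'_i(B)=4$ when $|B|\ge k+3$. Hence at most $nk+2$ items are allocated, and at least $n-3$ remain. $\square$

Changing the costs of a single bundle in (1) creates a complete EF allocation. This yields a query lower bound.

**Theorem 3.3.** *Let $n\ge4$, $1\le\alpha<n-2$, $k+1\ge10n\ln n$ and $m=(k+1)n-1$. Consider the instances of this size that have binary marginals and admit a complete EF allocation. Suppose a deterministic algorithm returns, on each of them, an $\alpha$-EFX allocation with fewer than $n-2-\lfloor\alpha\rfloor$ unallocated items. Then it makes at least $\binom mk-n\ge n^k-n$ value queries on one of them.*

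*Proof.* Let $\mathbf c$ be the profile (1). For a $k$-set $B$, obtain $\mathbf c^B$ by setting the cost of $B$ to $1$ for all agents. The marginals stay binary. The bundle $B$ and any partition of $M\setminus B$ into $n-1$ bundles of size $k+1$ form a complete EF allocation for $\mathbf c^B$.

Answer the queries according to $\mathbf c$. If the algorithm reaches $\binom mk-n$ queries, it does so also on $\mathbf c^B$ for a $k$-set $B$ not yet queried, and we are done. Otherwise its run agrees with its run on $\mathbf c^B$ for every unqueried $B$, so it returns some allocation $\mathbf X$. Choose an unqueried $k$-set $B$ that is not a bundle of $\mathbf X$. Then $\mathbf X$ is $\alpha$-EFX for $\mathbf c^B$ and leaves fewer than $n-2-\lfloor\alpha\rfloor$ items. Passing from $\mathbf c^B$ to $\mathbf c$ preserves $\tau(\mathbf X)$ and increases no $\hat c_i(X_i)$. So $\mathbf X$ is $\alpha$-EFX for $\mathbf c$, contradicting the bound proved for (1). $\square$

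## 4 EFX Allocations Exist with $n-3$ Unallocated Items

In this section, we match the lower bound for $\alpha=1$. Let $r=\max\{0,n-3\}$.

**Theorem 4.1.** *For cost functions with binary marginals, given any EFX allocation $\mathbf Y$, one can compute in polynomial time an EFX allocation $\mathbf X$ with $\tau(\mathbf X)\ge\tau(\mathbf Y)$ and $|P(\mathbf X)|\le r$.*

The empty allocation can always serve as $\mathbf Y$. Fix $\mathbf Y$ and let $t=\tau(\mathbf Y)$. An *improvement* is an EFX allocation $\mathbf X$ with $\tau(\mathbf X)\ge t$ such that $\tau(\mathbf X)\neq t$ or $|P(\mathbf X)|\le r$. Our main lemma is the following.

**Lemma 4.2.** *An improvement exists and can be found in polynomial time.*

**Throughout Sections 4.1–4.3, we assume that no improvement exists.** We first find an agent whose bundle is too costly for everyone else. We then try to isolate a second agent in the same way, and show that both success and failure lead to a contradiction. Section 4.4 turns the argument into an algorithm.

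### 4.1 Isolating One Agent

All of the following notions refer to the fixed vector $t$.

- A bundle $B$ is *safe* if $c_i(B)\ge t_i$ for all $i\in N$.
- Agent $i$ *likes* $B$ if $c_i(B)\le t_i$, and *accepts* $B$ if $\hat c_i(B)\le t_i$.
- An allocation is *valid* if all its bundles are safe and every agent accepts her own bundle.

An agent accepts every bundle she likes. Adding items to a bundle preserves safety and creates no new likes. The allocation $\mathbf Y$ is valid, and every valid allocation is EFX with thresholds at least $t$. As there is no improvement,
$$\text{in every valid allocation, each agent likes some bundle and the pool has at least }r+1\text{ items.}\tag{2}$$
By binary marginals,
$$\text{if }i\text{ does not like }B,\text{ then }c_i(B-e)\ge t_i\text{ for every }e.\tag{3}$$

Let $V$ be a safe bundle that agent $p$ does not like. A *$p$-trim* of $V$ is an inclusion-minimal subset of $V$ that is safe and not liked by $p$. It can be found by deleting items greedily. We have
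$$\text{if nobody likes a }p\text{-trim }V',\text{ then }p\text{ accepts }V'.\tag{4}$$
Indeed, for each $e\in V'$ the bundle $V'-e$ is safe by (3), so $p$ likes it by minimality.

The *graph* of a valid allocation has vertex set $N$ and an edge $(i,j)$ whenever $i$ likes $X_j$. Loops are allowed. A nonempty set of agents is *closed* if no edge leaves it. A minimal closed set is strongly connected. We call a minimal closed set *settled* if all its members like their own bundles. The next proposition adapts the update rules of Tao et al. (2025).

**Proposition 4.3.** *Let $\mathbf X$ be valid.*

1. *If $S$ is closed, the bundles of $S$ can be permuted to give a valid allocation in which $S$ is closed and contains a settled set.*
2. *If $T$ is settled and $i,j\in T$, the bundles $X_\ell$ with $\ell\in T-j$ can be reassigned to the agents of $T-i$ so that each likes her new bundle.*
3. *If $T$ is settled and $(e_j)_{j\in T}$ are distinct pool items, then some agent of $T$ likes $X_j+e_j$ for some $j\in T$.*

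*Proof.* For 1, take a minimal closed set $T\subseteq S$. If some $i\in T$ has no loop, then by (2) she has an edge to another agent of $T$, and so lies on a cycle in $T$. Give each agent on the cycle the bundle of her successor. The allocation stays valid, $S$ stays closed, and the number of loops increases. This can be repeated at most $n$ times.

For 2, take a simple path from $j$ to $i$ in $T$, and give each agent on it other than $i$ the bundle of her successor.

For 3, suppose otherwise, and add $e_j$ to $X_j$ for every $j\in T$. An agent $i\in T$ now likes no bundle, so her threshold is at least $t_i+1$. Her own cost is at most $t_i+1$, so she envies nobody. The agents outside $T$ keep their bundles, and all bundles remain safe. The result is an improvement, a contradiction. $\square$

**Proposition 4.4.** *In every valid allocation, every closed set has at least $r+2$ agents.*

*Proof.* Among the valid allocations with a closed set of size at most $r+1$, choose one with the smallest pool. By Proposition 4.3(1), we may assume that it has a settled set $T$ with $|T|\le r+1$. By (2), there are enough pool items to apply Proposition 4.3(3), so some $i\in T$ likes some $X_j+e_j$ with $j\in T$. Give this bundle to $i$, and reassign the other bundles of $T$ by Proposition 4.3(2). The allocation is valid, $T$ is closed, and the pool is smaller, a contradiction. $\square$

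**Proposition 4.5.** *Some valid allocation has a closed set other than $N$.*

*Proof.* Suppose not. Choose a valid allocation in which agent $1$ likes as few bundles as possible and, subject to this, the pool is smallest. By Proposition 4.3(1), we may assume that $N$ is settled. Take a pool item $e$, and let $V=X_1+e$.

If some agent likes $V$, give it to her and reassign the other bundles by Proposition 4.3(2). The pool shrinks and agent $1$ likes no more bundles than before, a contradiction.

Otherwise, let $V'$ be a $1$-trim of $V$. By (4), some agent accepts $V'$. Give it to her and again apply Proposition 4.3(2). The result is valid. Agent $1$ liked $X_1$ but does not like $V'$, so she now likes fewer bundles, a contradiction. $\square$

For $n\le2$, Propositions 4.4 and 4.5 already contradict each other. From now on, let $n\ge3$. In every valid allocation, the pool then has at least $n-2$ items and each closed set has at least $n-1$ agents.

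### 4.2 Split Allocations

By Proposition 4.5, there is an agent $o$ such that $S=N-o$ is closed in some valid allocation. We fix $o$, $S$ and an agent $p\in S$.

A bundle is *heavy* if it is safe and no agent of $S$ likes it. It is *private* if it is heavy and $o$ likes it. A valid allocation is *split* if $X_o$ is heavy and every agent of $S$ likes her own bundle. By Propositions 4.3(1) and 4.4, split allocations exist and $S$ is settled in each of them.

We write a split allocation as a triple $(U;A,\mathcal C)$. Here $U$ is the bundle of $o$, $A$ is any one bundle held in $S$, and the *core* $\mathcal C$ lists the other $n-2$ bundles. The assignment within $S$ will not matter. Proposition 4.3(2) gives the following rule.

> **Replacement.** Let $(U;A,\mathcal C)$ be split, and let $U',A'$ be disjoint from each other and from the core. Suppose $U'$ is heavy and accepted by $o$, and $A'$ is safe and liked by some agent of $S$. Then $(U';A',\mathcal C)$ is split under a suitable assignment.

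Let $\lambda$ denote the number of bundles of an allocation that $p$ likes. A triple $(U;A,\mathcal C)$ is *lean* if $p$ likes $A$ and $\lambda$ is minimum among all split allocations. Lean triples exist, since $A$ can be taken to be the bundle of $p$. A replacement in a lean triple cannot increase $\lambda$. By minimality, $p$ therefore likes $A'$, and the new triple is lean.

A *marked triple* is a lean triple $(U;A,\mathcal C)$ together with a pool item $e$, its *mark*, such that $A+e$ is heavy.

**Proposition 4.6.** *Let $(U;A,\mathcal C)$ be lean.*

1. *For some $A'\supseteq A$, the triple $(U;A',\mathcal C)$ is lean and has a mark.*
2. *Let $H,V$ be heavy bundles, disjoint from each other and from the core, such that $o$ accepts $H$. Then every $p$-trim of $V$ is private.*

*Proof.* For 1, take a pool item $e$. If $A+e$ is not heavy, replace $A$ by $A+e$ and repeat. The pool shrinks at each step but never becomes empty, by (2). So a mark is found.

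For 2, let $V'$ be a $p$-trim of $V$. If some agent of $S$ likes $V'$, then $(H;V',\mathcal C)$ is split and has smaller $\lambda$, which is impossible. Thus $V'$ is heavy. Suppose $o$ does not like it either. Then $p$ accepts it, by (4). Give $H$ to $o$ and $V'$ to $p$, and assign the core to $S-p$ by Proposition 4.3(2). This allocation is valid. Since $H$ and $V'$ are heavy, $S-p$ is a closed set of $n-2$ agents, contradicting Proposition 4.4. $\square$

### 4.3 An Extremal Marked Triple

For a marked triple $(U;A,\mathcal C)$ with mark $e$ and pool $P$, write $V=A+e$ and define
$$\Psi=\Bigl(\text{number of core bundles liked by }o,\ \ \min\{|U|,|V|\},\ \ |U|+|V|,\ \ |P|\Bigr).$$
We call a marked triple *extremal* if it minimizes $\Psi$ lexicographically. The next proposition shows that in an extremal triple the roles of $U$ and $V$ can be exchanged.

**Proposition 4.7.** *Every extremal triple has the following properties.*

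1. *$|P|=n-2$.*
2. *Both $U$ and $V$ are private.*
3. *For every $f\in P$, there is $x\in U$ such that $W=U-x+f$ is safe and not liked by $o$, and $(V;U-x,\mathcal C)$ with mark $x$ is an extremal triple.*

*Proof.* Suppose $|P|\ge n-1$. Assign distinct pool items to the bundles of $S$, with $e$ assigned to $A$. Since $A+e$ is heavy, Proposition 4.3(3) gives a core bundle $C$ and a pool item $g\ne e$ such that some agent of $S$ likes $C+g$. Replace $C$ by $C+g$. Neither $p$ nor $o$ likes more bundles than before, so the triple is still lean with mark $e$. The first three coordinates of $\Psi$ do not increase and the last one decreases, a contradiction. This proves 1.

Let $V'$ be a $p$-trim of $V$. It is private by Proposition 4.6(2) with $H=U$. Applying the same proposition with $H=V'$ shows that every $p$-trim $U'$ of $U$ is private. Then $(U';A,\mathcal C)$ is lean with mark $e$, and it has smaller $\Psi$ unless $U'=U$. Hence $U$ is private and is its own $p$-trim.

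Now let $f\in P$. Agent $o$ does not accept $U+f$, since otherwise we would have a valid allocation with $n-3$ pool items. So there is $x\in U+f$ such that $o$ does not like $W=(U+f)-x$. As she likes $U$, we have $x\in U$. Let $Z=U-x=W-f$. Applying (3) to $U$ for the agents of $S$, and to $W$ for $o$, shows that $Z$ is safe. So $W$ is safe as well. Since $U$ is its own $p$-trim, $p$ likes $Z$.

By replacement, $(V';Z,\mathcal C)$ is lean. The item $x$ is a mark for it, because $Z+x=U$ is heavy. The core is unchanged, and the two sizes in $\Psi$ are now $|V'|$ and $|U|$. Extremality forces $V'=V$, so $V$ is private. The new pool is $P-e+x$. Thus the new triple has the same value of $\Psi$ and is extremal. $\square$

We are ready to derive the contradiction.

*Proof of Lemma 4.2 (existence).* Take an extremal triple $(U;A,\mathcal C)$ with mark $e$, and let $V=A+e$.

**Case 1: $n\ge4$.** The pool contains an item $f\ne e$. Take $x$ and $W=U-x+f$ from Proposition 4.7. Then $W$ is disjoint from $V$ and from the core.

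If some agent of $S$ likes $W$, then $(V;W,\mathcal C)$ is split. Its pool $P-e-f+x$ has $n-3$ items, contradicting (2).

Otherwise $W$ is heavy. By Proposition 4.6(2) with $H=V$, a $p$-trim $W'$ of $W$ is private. Agent $o$ likes $W'$ but not $W$, so $|W'|<|W|=|U|$. Then $(W';A,\mathcal C)$ with mark $e$ has smaller $\Psi$, a contradiction.

**Case 2: $n=3$.** Here $P=\{e\}$, and the core is a single bundle $C$. In any split allocation, $S$ is a settled set of two agents, so both of them like both bundles held in $S$. Hence every split allocation is lean, whichever of these two bundles is distinguished.

By Proposition 4.7(3), we may choose the extremal triple so that $|U|\le|V|$. Apply Proposition 4.7(3) to this triple with $f=e$, and put $Z=U-x$ and $W=Z+e$. The allocation $(V;Z,C)$ is split and has pool $\{x\}$. The bundle $C+x$ is heavy, since otherwise replacing $C$ by $C+x$ would give a complete valid allocation.

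Let $D$ be a $p$-trim of $C+x$. Proposition 4.6(2), applied to $(V;C,Z)$ with $H=V$, shows that $D$ is private. The bundles $D$, $W$ and $A$ are pairwise disjoint.

Suppose first that $W$ is heavy. Proposition 4.6(2), applied to $(U;C,A)$ with $H=D$, shows that a $p$-trim $W'$ of $W$ is private. As in Case 1, $|W'|<|U|$. By replacement, $(W';A,C)$ is lean, and Proposition 4.6(1) gives a marked triple $(W';A',C)$. Its core is unchanged, and the second coordinate of its $\Psi$ is at most $|W'|<|U|=\min\{|U|,|V|\}$. This contradicts extremality.

So some agent of $S$ likes $W$. Give $W$ to her, $C$ to the other agent of $S$, and $A$ to $o$. Agent $o$ likes $A$ because $A\subseteq V$, so this allocation is valid. By Proposition 4.4, the set $\{o\}$ is not closed. Since $o$ does not like $W$, she must like $C$. Thus the first coordinate of the extremal $\Psi$ is $1$.

However, replacement in $(U;C,A)$ gives the split allocation $(D;W,A)$, which we may write as $(D;A,W)$. Proposition 4.6(1) turns it into a marked triple with core $W$. The first coordinate of its $\Psi$ is $0$, a contradiction. $\square$

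### 4.4 Running Time

*Proof of Lemma 4.2 (computation).* Each appeal above to the absence of an improvement concerns an explicitly constructed allocation. Each appeal to a minimal choice compares it with an explicitly constructed competitor. We can therefore run the proof as a local search. We move to a competitor whenever it is better, and stop as soon as a constructed allocation is an improvement. Rotations, trims and replacements take polynomial time, so it suffices to bound the number of moves.

1. Whenever a valid allocation has a closed set of size at most $r+1$, we repeat the step in the proof of Proposition 4.4. The pool shrinks each time, so an improvement appears within $m$ steps.
2. Starting from $\mathbf Y$, we repeat the step in the proof of Proposition 4.5. The pair consisting of the number of bundles liked by agent $1$ and the pool size decreases lexicographically. Within $O(nm)$ steps, we obtain an improvement or a closed set other than $N$. In the latter case, after rotations, either item 1 applies or we have a split allocation.
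3. We then fix $o$ and $p$ and maintain a marked triple, no longer requiring $\lambda$ to be globally minimum. We run the constructions of Section 4.3 on it, exchanging the roles of $U$ and $V$ at most once if $n=3$. This produces an improvement, a closed set as in item 1, a split allocation with smaller $\lambda$, or a marked triple with the same $\lambda$ and smaller $\Psi$. A new split allocation is marked as in Proposition 4.6(1), starting afresh whenever $\lambda$ drops. Thus $(\lambda,\Psi)$ decreases lexicographically, and it takes $O(n^2m^3)$ values. $\square$

*Proof of Theorem 4.1.* While $|P(\mathbf Y)|>r$, replace $\mathbf Y$ by an improvement and update $t$. Thresholds never decrease, and their sum increases in every round except possibly the last. Each threshold is at most the size of a smallest bundle, so the sum is at most $m$. Hence there are at most $m+1$ rounds. $\square$

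## 5 Approximately EFX Allocations

In this section, we match the lower bound for every $\alpha$.

**Theorem 5.1.** *For cost functions with binary marginals and every $\alpha\ge1$, an $\alpha$-EFX allocation with at most $\max\{0,\,n-2-\lfloor\alpha\rfloor\}$ unallocated items can be computed in polynomial time.*

A multiplicative relaxation helps only an agent whose threshold is positive. We first secure such an agent. For this we use the lone-divider method (Kuhn 1967), in the matching form of Aigner-Horev and Segal-Halevi (2022).

**Lemma 5.2.** *One can compute in polynomial time an EFX allocation that is complete or in which some agent has threshold at least $1$.*

*Proof.* Call a bundle $B$ *light* for agent $i$ if $\hat c_i(B)=0$. We maintain a nonempty set $R$ of waiting agents, initially $N$. The invariant is that every agent outside $R$ holds a bundle that is light for her and costs at least $1$ to every agent of $R$.

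Choose $q\in R$, and cut $|R|$ bundles from the pool one after another. If the remaining items have positive cost for $q$, cut off a minimal subset of positive cost. Otherwise take all remaining items, possibly none. All these bundles are light for $q$. Moreover, they exhaust the pool or they all have positive cost for $q$.

Join each agent of $R$ to the new bundles that are light for her, and compute a maximum matching. If it is perfect, allocate accordingly. Every agent then holds a light bundle, so the allocation is EFX. It is complete or has $\tau_q\ge1$.

Otherwise, let $R'$ consist of the unmatched agents and all agents reachable from them by alternating paths. Since the matching is maximum, every bundle adjacent to $R'$ is matched to an agent of $R'$. Agent $q$ is adjacent to an unmatched bundle, so $q\notin R'$. Give the agents of $R\setminus R'$ their matched bundles, and return the other new bundles to the pool. The bundles just allocated are light for no agent of $R'$, so they cost at least $1$ to each such agent. The invariant therefore holds for the smaller nonempty set $R'$. The process ends within $n$ rounds. $\square$

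*Proof of Theorem 5.1.* Take the allocation of Lemma 5.2. If it is complete, we are done. Otherwise, Theorem 4.1 turns it into an EFX allocation $\mathbf X$ with $|P(\mathbf X)|\le r$ and $\tau_q(\mathbf X)\ge1$ for some agent $q$.

Give $q$ an additional set $Q$ of $\min\{|P(\mathbf X)|,\lfloor\alpha\rfloor-1\}$ pool items. Removing an item of $X_q$ from $X_q\cup Q$ leaves cost at most $\hat c_q(X_q)+|Q|$. Removing an item of $Q$ leaves cost at most $c_q(X_q)+|Q|-1\le\hat c_q(X_q)+|Q|$. Hence
$$\hat c_q(X_q\cup Q)\le\tau_q(\mathbf X)+\lfloor\alpha\rfloor-1\le\alpha\,\tau_q(\mathbf X).$$
No threshold decreases and no other bundle changes, so the new allocation is $\alpha$-EFX. Its pool has at most $\max\{0,\,r-\lfloor\alpha\rfloor+1\}=\max\{0,\,n-2-\lfloor\alpha\rfloor\}$ items. $\square$

Theorems 3.1 and 5.1 together determine when complete allocations are guaranteed.

**Corollary 5.3.** *Let $\alpha\ge1$. Every $n$-agent instance with binary marginals has a complete $\alpha$-EFX allocation if and only if $\alpha\ge n-2$. In particular, every such instance has a complete EFX allocation if and only if $n\le3$.*

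## References

Aigner-Horev, E.; and Segal-Halevi, E. 2022. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 587.

Akrami, H.; Mackenzie, S.; Mayorov, A.; Mehlhorn, K.; Srinivas, S.; Suzuki, M.; and Weidenbach, C. 2026. EFX Need Not Exist. arXiv:2604.18216.

Alon, N.; and Spencer, J. H. 2016. *The Probabilistic Method*, 4th edition. Wiley.

Bhaskar, U.; Sricharan, A. R.; and Vaish, R. 2021. On Approximate Envy-Freeness for Indivisible Chores and Mixed Resources. In *APPROX/RANDOM*.

Bu, X.; Song, J.; and Yu, Z. 2023. EFX Allocations Exist for Binary Valuations. arXiv:2308.05503.

Caragiannis, I.; Kurokawa, D.; Moulin, H.; Procaccia, A. D.; Shah, N.; and Wang, J. 2019. The Unreasonable Fairness of Maximum Nash Welfare. *ACM Transactions on Economics and Computation*, 7(3).

Chaudhury, B. R.; Kavitha, T.; Mehlhorn, K.; and Sgouritsa, A. 2021. A Little Charity Guarantees Almost Envy-Freeness. *SIAM Journal on Computing*, 50(4).

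Christoforidis, V. 2026. A Note on EFX Inapproximability for Chores. arXiv:2605.21448.

Christoforidis, V.; and Santorinaios, C. 2024. On the Pursuit of EFX for Chores: Non-Existence and Approximations. In *IJCAI*.

Erdős, P.; and Lovász, L. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

Garg, J.; and Murhekar, A. 2026. Existence of 2-EFX Allocations of Chores. In *AAAI*.

He, W.; and Tao, B. 2026. EFX for Additive Chores: Nonexistence, Pareto Incompatibility, and Bi-Valued Existence. arXiv:2606.08872.

Kuhn, H. W. 1967. On games of fair division. In *Essays in Mathematical Economics in Honor of Oskar Morgenstern*.

Lin, Z.; Liu, S.; Tao, B.; and Zhou, S. 2026. Non-Existence of EFX Chore Allocations for Monotone Cost Functions with Binary Marginals. Preprint. (Result cited as reported by Christoforidis 2026; the bibliographic details and number of agents were not checked against the original.)

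Tao, B.; Wu, X.; Yu, Z.; and Zhou, S. 2025. On the Existence of EFX (and Pareto-Optimal) Allocations for Binary Chores. *Theoretical Computer Science*. arXiv:2308.12177.
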